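**Research article**

Claude

*Autonomous unpublished manuscript*

# When does a larger penalty give fewer false positives? Sharp spectral criteria for the square-root lasso under left-sided correlation

**Abstract:** This paper determined when two standard tuning principles hold for the square-root lasso (sqrt-lasso) with a left-correlated Gaussian design in the asymptotic linear regime. Both are governed by an effective-rank curve $r$ of the correlation matrix. The number of selected variables always decreases with the penalty. The false positive rate decreases for every signal law and noise level if and only if $r'\le 2$. This holds whenever the condition number is at most $3+2\sqrt2$, and that constant is sharp. The exponential Toeplitz model satisfies the criterion at every correlation strength and becomes critical as the correlation tends to one. In contrast, the root-mean-squared error (r.m.s.e.) is unimodal for all signal laws and sampling ratios only when the limiting spectrum is a single point. Every other spectrum allows arbitrarily many local minima. In an application to generalized space shift keying (GSSK) with clustered receive antennas, an arbitrarily small relative increase of the penalty was shown to be able to replace almost all correct detections by false ones.

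**Keywords:** square-root lasso; false positive rate; regularization path; correlated design; effective rank; MIMO

**Mathematics Subject Classification:** 62E20, 62J05, 62J07

## 1. Introduction

### 1.1. Motivation

Two principles guide the tuning of sparse estimators. The first is that a larger penalty removes false positives. The second is that the estimation error first falls and then rises with the penalty, so that a bracketing search finds its minimum.

We examine them for observations $\mathbf y=\mathbf A\boldsymbol\theta_0+\sigma\mathbf w\in\mathbb R^M$ and the sqrt-lasso [2],

$$\widehat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta\in\mathbb R^N}\ \frac{\|\mathbf y-\mathbf A\boldsymbol\theta\|_2}{\sqrt M}+\frac{\gamma}{M}\|\boldsymbol\theta\|_1,\qquad \mathbf A=\frac1{\sqrt N}\boldsymbol\Psi^{1/2}\mathbf G. \tag{1.1}$$

Here $\mathbf G$ is a standard Gaussian matrix. In a multiple-input multiple-output (MIMO) system, $\boldsymbol\Psi$ is the correlation matrix of the receive antennas.

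Alrashdi and Alrasheedi [1] derived limits for the r.m.s.e. and the false positive rate (f.p.r.) of (1.1). They proposed choosing $\gamma$ by minimizing these limits with golden-section or ternary search, and they reported finite minimizers even for the f.p.r. This raises a question about the shape of the limiting curves: *for which matrices $\boldsymbol\Psi$ are the two principles true?*

### 1.2. Literature survey on the shape of the lasso path

The closest earlier work is by Mousavi, Maleki and Baraniuk [3]. For independent and identically distributed (IID) Gaussian designs, they proved that the limiting model size of the lasso decreases with the penalty and that its risk is quasi-convex. For the same designs, [4] determined the trade-off between true and false discoveries. Widely separated signal amplitudes were used in [5] to obtain extremal paths, and our counterexamples also use several amplitudes. In ridge regression, the leave-one-out loss can fail to be quasi-convex, although a nearly flat spectrum and small noise rule this out [6].

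### 1.3. Related works on large-dimensional error characterization

Exact asymptotics for IID designs were obtained in [7, 8]. Left-sided correlation was treated in [1, 9], right-sided correlation in [10], and rotationally invariant designs in [11, 12]. In particular, [12] compares lower bounds for convex estimators across spectra. To our knowledge, no previous work characterizes the spectra for which either tuning principle holds.

The soft-thresholding form of the limits in Theorem 3.1 appears in [1, 9] and is not claimed as new. We prove it because we need a different parametrization and the convergence of exact support counts, whose proof is omitted in [1]. That argument follows two ideas of Miolane and Montanari [13]: local strong convexity of Gordon's auxiliary problem, and control of the support through the subgradient.

### 1.4. Summary of contributions

We extend the monotonicity of the model size in [3] to left-correlated designs (Theorem 3.1). We then give a necessary and sufficient condition for monotonicity of the f.p.r. (Theorem 3.2). We also show that the quasi-convexity theorem of [3] extends to no nontrivial correlation spectrum (Theorem 3.3). Finally, we evaluate these results for standard antenna models and find the largest possible rise of the f.p.r. relative to the sparsity.

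### 1.5. Paper organization

Section 2 fixes the model and Section 3 states the main results. Sections 4–6 apply them to recovery rates, parameter selection and GSSK. Section 7 concludes. The appendices contain the proofs.

## 2. Problem setup

### 2.1. Notations

Let $H\sim\mathcal N(0,1)$ have density $\varphi$ and distribution function $\Phi$. Let $\eta(y;\kappa)=\operatorname{sign}(y)(|y|-\kappa)_+$. For $\mu\in\mathbb R$ and $\kappa>0$, put

$$D_\mu(\kappa)=\mathbb P(|\mu+H|>\kappa),\qquad m_\mu(\kappa)=\mathbb E\big(\eta(\mu+H;\kappa)-\mu\big)^2 .$$

For deterministic quantities, $a\sim a'$ means $a/a'\to1$.

### 2.2. Modeling assumptions

We let $M/N\to\zeta\in(0,\infty)$, with $\sigma,\gamma>0$ fixed, and assume the following.

- $\mathbf G$, $\mathbf w$ and $\boldsymbol\theta_0$ are independent, and $\mathbf G$, $\mathbf w$ have IID $\mathcal N(0,1)$ entries.
- The entries of $\boldsymbol\theta_0$ are IID copies of a variable $\Theta_0$, independent of $H$, with $\mathbb E\Theta_0^2<\infty$ and $\Delta:=\mathbb P(\Theta_0\ne0)\in(0,1)$.
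- $\boldsymbol\Psi$ is deterministic, with eigenvalues $q_j$ in a fixed interval $[q_-,q_+]\subset(0,\infty)$. Their empirical law converges to the law of a variable $Q$.

The *sparse binary law* gives mass $\Delta$ to an amplitude $E>0$ and mass $1-\Delta$ to zero.

### 2.3. Performance metrics

- **Model size:** the fraction of indices $k$ with $\widehat\theta_k\neq0$.
- **f.p.r.:** the same fraction among indices with $\theta_{0,k}=0$.
- **True positive rate (t.p.r.):** the same fraction among indices with $\theta_{0,k}\ne0$.
- **r.m.s.e.:** $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2/\sqrt N$.

After Theorem 3.1, these terms refer to the limits as $N\to\infty$.

A continuous function is *unimodal* if its sublevel sets are intervals. It has *$k$ valleys* if there are $\gamma_0<\dots<\gamma_k$ such that its minimum on each $[\gamma_{i-1},\gamma_i]$ is strictly below both endpoint values. A function with two valleys is not unimodal.

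## 3. Main results

### 3.1. The effective-rank curve

For $x\in(0,1)$, let $b=b(x)>0$ be the unique solution of $\mathbb EW=x$, where $W=bQ/(1+bQ)$. Define

$$r(x)=\frac{x^2}{\mathbb EW^2},\qquad v(x)=\frac{\mathbb E[W^2/Q]}{x^2}. \tag{3.1}$$

Thus $r(x)$ is the limit of the normalized effective rank $(\operatorname{tr}\mathbf W)^2/(M\operatorname{tr}\mathbf W^2)$ of $\mathbf W=b\boldsymbol\Psi(\mathbf I+b\boldsymbol\Psi)^{-1}$. It satisfies $x<r(x)\le1$ and is unchanged when $\boldsymbol\Psi$ is rescaled.

**Lemma 3.1** (Spectral identities). *Let $\bar W$ and $\operatorname{Var}_*(W)$ be the mean and variance of $W$ under the probability measure with density $W/x$. Then*

$$r'=\frac{2\operatorname{Var}_*(W)}{\bar W^2(1-\bar W)},\qquad v=b\Big(\frac1x-\frac1r\Big),\qquad v'=\frac{br'}{r^2}. \tag{3.2}$$

*In particular, $r\equiv1$ if $Q$ is constant, and $r'>0$ everywhere otherwise.*

*Proof.* See Appendix A.1. □

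### 3.2. Large-dimensional characterization of the path

Put $D(\kappa,s)=\mathbb ED_{s\Theta_0}(\kappa)$ and $m(\kappa,s)=\mathbb Em_{s\Theta_0}(\kappa)$. For $0<x<\bar x:=\min(1,1/\zeta)$, consider the system

$$D(\kappa,s)=\zeta x,\qquad \frac{m(\kappa,s)}{r(x)}+\sigma^2v(x)s^2=\zeta . \tag{3.3}$$

Given a solution, define

$$\tau=\frac1s,\quad \alpha=\tau\sqrt m,\quad R=\Big(\zeta\,\mathbb E\frac{\sigma^2+\alpha^2Q}{(1+bQ)^2}\Big)^{1/2},\quad \beta=\frac{\zeta x\tau}{bR},\quad \gamma(x)=\sqrt\zeta\,\kappa\beta. \tag{3.4}$$

**Theorem 3.1** (Monotonicity of the model size). *The system (3.3) has a unique solution $(\kappa,s)\in(0,\infty)^2$, which is continuously differentiable in $x$. The map $x\mapsto\gamma(x)$ is a decreasing bijection from $(0,\bar x)$ onto an interval $(\gamma_{\rm crit},\infty)$, with $\gamma_{\rm crit}=0$ if $\zeta\ge1$. At $\gamma=\gamma(x)$, any choice of minimizer in (1.1) satisfies, in probability,*

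$$\text{model size}\to\zeta x,\qquad \text{r.m.s.e.}\to\alpha,$$

$$\text{f.p.r.}\to2\Phi(-\kappa),\qquad \text{t.p.r.}\to\mathbb E[D_{s\Theta_0}(\kappa)\mid\Theta_0\neq0].$$

*Moreover, $\alpha^2\to\mathbb E\Theta_0^2$ as $\gamma\to\infty$.*

*Proof.* See Appendices A.2–A.4. □

At $\gamma_{\rm crit}$ the model size reaches $\min(\zeta,1)$. All statements below concern $\gamma>\gamma_{\rm crit}$.

### 3.3. The two tuning principles

**Theorem 3.2** (Criterion for a monotone f.p.r.). *Fix $\zeta$ and the law of $Q$. The f.p.r. is strictly decreasing in $\gamma$ for every signal law and every $\sigma>0$ if and only if*

$$r'(x)\le2\qquad\text{for all }x\in(0,\bar x). \tag{3.5}$$

*If (3.5) fails, there are a sparse binary law and a noise level for which the f.p.r. is strictly increasing on an interval of penalties.*

*Proof.* See Appendix B.1. □

**Remark 3.1.** A smaller model is fitted mainly to the strong eigenmodes of $\boldsymbol\Psi$, so it effectively uses fewer measurements. Condition (3.5) requires that dropping one variable cost at most two effective measurements. Above that rate, interference from the signal can grow faster than the threshold.

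**Theorem 3.3** (Criterion for a unimodal r.m.s.e.). *Fix $\sigma>0$ and the law of $Q$.*

*(a) If $Q$ is constant, the r.m.s.e. is unimodal in $\gamma$ for every $\zeta$ and every signal law.*

*(b) If $Q$ is not constant, then for every $k$ and every sufficiently small $\zeta$ there is a finitely supported signal law, with $\Delta<\zeta$, for which the r.m.s.e. has $k$ valleys.*

*Proof.* See Appendix B.2. □

**Remark 3.2.** Part (a) is the sqrt-lasso version of the result in [3]. Part (b) shows that it has no extension, uniform in the signal and the sampling ratio, even to arbitrarily weak correlation.

## 4. Sparse recovery rates under standard correlation models

We first find how much conditioning alone can guarantee.

**Proposition 4.1** (Sharp condition number). *If $q_+/q_-\le3+2\sqrt2$, then (3.5) holds. For every $K>3+2\sqrt2$, there is a two-point spectrum with $q_+/q_-=K$ for which (3.5) fails at every $\zeta$.*

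The exponential model used in [1] has unbounded condition number as $\rho\to1$, yet it never crosses the threshold.

**Proposition 4.2** (Exponential correlation). *For $\Psi_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$,*

$$2\rho^2\le\sup_{0<x<1}r'(x)<2 .$$

*Hence the f.p.r. is strictly decreasing for every $\rho$, $\zeta$, $\sigma$ and signal law.*

*Proof.* Both propositions are proved in Appendix B.3. □

**Remark 4.1** (Clustered antennas). Let $\boldsymbol\Psi$ be block diagonal, with $L\times L$ blocks

$$(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top. \tag{4.1}$$

Letting $b\to0$ in (3.2) gives, for any spectrum,

$$r'(0+)=2\Big(\frac{\mathbb EQ\;\mathbb EQ^3}{(\mathbb EQ^2)^2}-1\Big). \tag{4.2}$$

For $L=50$ and $\rho=0.1$, the first three moments are $1$, $1.49$ and $4.822$, so $r'(0+)>2.34$. A correlation of $0.1$ within clusters can therefore break the first principle, whereas an exponential correlation of $0.99$ cannot.

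## 5. Penalization parameter selection

Tables 1 and 2 of [1] list finite minimizers of the f.p.r. for the exponential model. By Proposition 4.2, the limiting f.p.r. has no local minimum on $(\gamma_{\rm crit},\infty)$ in that model. A well-posed alternative is to prescribe an attainable f.p.r. and solve for $\gamma$ by bisection. Theorem 3.2 identifies the spectra for which the solution is always unique.

For the r.m.s.e., a bracketing search can fail badly even with binary signals and a fixed sampling ratio. Let

$$\zeta_{\rm DT}=\min_{\kappa>0}\{\Delta(1+\kappa^2)+(1-\Delta)m_0(\kappa)\}$$

be the Donoho–Tanner recovery threshold, in the form used in [15].

**Proposition 5.1** (Overshoot of the null risk). *Fix a sparse binary law, $\zeta>\zeta_{\rm DT}$ and $\epsilon>0$. In the exponential model, for every $\rho$ sufficiently close to one and then every sufficiently small $\sigma$, there are $\gamma_1<\gamma_2$ such that*

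$$\alpha^2(\gamma_1)<\epsilon\Delta E^2,\qquad \alpha^2(\gamma_2)>\Delta E^2,\qquad \inf_{\gamma\ge\gamma_2}\alpha^2(\gamma)\ge(1-\epsilon)\Delta E^2 .$$

*Proof.* See Appendix B.4. □

**Remark 5.1.** The values $\Delta=0.2$, $\zeta=0.85$ of [1] qualify, since $\kappa=1$ gives $\zeta_{\rm DT}<0.53$. To see the effect on a search, fix a left endpoint $a\in(\gamma_{\rm crit},\gamma_1)$ and put $g_j=a+2^j(\gamma_2-a)$. Since $\alpha^2(g_j)\to\Delta E^2<\alpha^2(g_0)$, some $j$ has $\alpha(g_j)>\alpha(g_{j+1})$. Ternary search on $[a,a+3(g_j-a)]$ probes these two points and discards every penalty below $g_j$. It therefore returns at least $(1-\epsilon)$ times the risk of the zero estimator. The same argument, with the golden ratio in place of 2, applies to golden-section search.

## 6. Application: GSSK modulation with clustered receive antennas

In GSSK, the message is the set of active transmit antennas. As in [1], we use the sparse binary law and the signal-to-noise ratio $\mathrm{SNR}=\Delta E^2/\sigma^2$.

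Since $D_0\le D$, the f.p.r. is at most the model size. Theorem 3.1 therefore gives, for every spectrum and all $\gamma_1<\gamma_2$,

$$\text{f.p.r.}(\gamma_2)<\text{model size}(\gamma_1)\le\text{f.p.r.}(\gamma_1)+\Delta. \tag{6.1}$$

The next result shows that the coefficient of $\Delta$ cannot be lowered.

**Proposition 6.1** (Replacement of the support). *Fix $\zeta>0$, $\rho\in(0,1)$, $\mathrm{SNR}>0$ and $\epsilon\in(0,1)$. For every sufficiently small $\Delta$, there are a cluster size $L$ in (4.1) and penalties $\gamma_1<\gamma_2<(1+\epsilon)\gamma_1$ such that*

$$\text{t.p.r.}(\gamma_1)>1-\epsilon,\qquad \text{f.p.r.}(\gamma_1)<\epsilon\Delta,$$

$$\text{t.p.r.}(\gamma_2)<\epsilon,\qquad \text{f.p.r.}(\gamma_2)>(1-\epsilon)\Delta .$$

*Proof.* See Appendix B.5. □

At both penalties, the support of $\widehat{\boldsymbol\theta}$ contains about $\Delta N$ antennas. Almost all of them are correct at $\gamma_1$, and almost all are wrong at $\gamma_2$. Approximately matching the known number of active antennas is therefore not a safe tuning rule for these channels.

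## 7. Conclusions and future work

Under left-sided correlation, a larger penalty always gives a smaller model. It is guaranteed to give fewer false positives exactly when $r'\le2$. A unimodal error is guaranteed at all sampling ratios exactly when $r'\equiv0$. The analysis has the following limitations.

- **Depth of the valleys:** The examples in Theorem 3.3(b) use small $\zeta$, and the proof gives valleys of relative depth of order $1/\log(1/\zeta)$. Proposition 5.1 gives a large effect at fixed $\zeta$, but needs strong correlation. A criterion for unimodality at a given $\zeta$ remains open.
- **Order of limits:** All results take $N\to\infty$ first. We give no finite-sample rates or simulations.
- **Design:** Double-sided correlation and non-Gaussian matrices are not covered.

## A. Proof of the large-dimensional characterization

### A.1. Spectral identities: Proof of Lemma 3.1

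Write $W_k=\mathbb EW^k$. Since $b\,\partial_bW=W(1-W)$,

$$b'=\frac b{W_1-W_2},\qquad \frac{dW_2}{dx}=\frac{2(W_2-W_3)}{W_1-W_2}.$$

Differentiating $r=W_1^2/W_2$ gives

$$r'=\frac{2W_1(W_1W_3-W_2^2)}{W_2^2(W_1-W_2)}.$$

This is the first identity, because $\bar W=W_2/W_1$ and $\operatorname{Var}_*(W)=W_3/W_1-\bar W^2$. The second follows from $W^2/Q=bW(1-W)$. The third follows by differentiating the second and using $b'(1/x-1/r)=b/x^2$. □

### A.2. The scalar system

We use standard properties of soft thresholding (see, e.g., [16]). The probability $D_\mu$ increases with $|\mu|$, and

$$m_\mu=m_0+\int_0^{|\mu|}2t(1-D_t)\,dt\ \uparrow\ 1+\kappa^2\quad\text{as }|\mu|\to\infty, \tag{A.1}$$

$$m_0=D_0+\tfrac\kappa2m_0'<D_0,\qquad m_0\sim2D_0/\kappa^2\quad\text{as }\kappa\to\infty, \tag{A.2}$$

$$\big|\sqrt{m_\mu}-\min(|\mu|,\kappa)\big|\le1. \tag{A.3}$$

Here (A.2) follows from $m_0=2\int_0^\infty y^2\varphi(\kappa+y)\,dy$, and (A.3) holds because $\eta$ is 1-Lipschitz.

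With $\mu=s\Theta_0$ and $Y=\mu+H$, define

$$p=\mathbb E[\varphi(\kappa-\mu)+\varphi(\kappa+\mu)],$$

$$P_1=\mathbb E\big[\mu\{\varphi(\kappa-\mu)-\varphi(\kappa+\mu)\}\big],\qquad P_2=\mathbb E[\mu^2\mathbb 1_{\{|Y|\le\kappa\}}].$$

All three are positive. Differentiation under the expectation gives

$$\partial_\kappa D=-p,\qquad s\,\partial_sD=P_1,\qquad \partial_\kappa m=2(\kappa D-p),\qquad s\,\partial_sm=2P_2. \tag{A.4}$$

Since $\mathbb E[H\mathbb 1_{\{|Y|\le\kappa\}}\mid\mu]=\varphi(\kappa+\mu)-\varphi(\kappa-\mu)$, we also have

$$P_2-P_1=\mathbb E[\mu Y\mathbb 1_{\{|Y|\le\kappa\}}]=\mathbb E\int_0^\kappa\mu y\,[\varphi(y-\mu)-\varphi(y+\mu)]\,dy\ge0. \tag{A.5}$$

Fix $x$. For each $s\ge0$, the equation $D=\zeta x$ determines a unique $\kappa(s)$. Along this curve,

$$s\frac{dm}{ds}=2(P_2-P_1)+\frac{2\kappa DP_1}{p}>0\qquad(s>0). \tag{A.6}$$

At $s=0$, (A.2) gives $m<\zeta x<\zeta r$. Thus the left side of the second equation in (3.3) increases, with positive derivative, from below $\zeta$ to infinity. This proves existence and uniqueness. The implicit function theorem gives $C^1$ dependence on $x$.

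By (3.1), (3.3) and (3.4),

$$\beta^2R^2=\zeta\,\mathbb E\frac{Q(\sigma^2+\alpha^2Q)}{(1+bQ)^2},\qquad\text{so }q_-\le\beta^2\le q_+. \tag{A.7}$$

Also $v\ge1/q_+$, so $s$ is bounded uniformly in $x$. If $\zeta\ge1$ and $x\to\bar x$, then $D\to1$, which forces $\kappa\to0$ and $\gamma(x)\to0$.

If $x\to0$, then $D_0(\kappa)\le\zeta x$ forces $\kappa\to\infty$ and $\gamma(x)\to\infty$. In this limit $1/r$ and $v$ are bounded and $m\le m_0+s^2\mathbb E\Theta_0^2$. Hence (3.3) keeps $s$ away from zero, and (A.1) gives $\alpha^2\to\mathbb E\Theta_0^2$.

### A.3. The primal and auxiliary problems

Fix $x$ and take $\gamma=\gamma(x)$. By rotational invariance, we may assume that $\boldsymbol\Psi$ is diagonal. In this subsection and the next, $\langle\mathbf a,\mathbf a'\rangle=\mathbf a^\top\mathbf a'/N$ on both $\mathbb R^M$ and $\mathbb R^N$, and $\|\cdot\|$ is the associated norm.

Put $\lambda_N=\gamma\sqrt{N/M}$, so that $\lambda_N\to\lambda:=\kappa\beta$. With $\mathbf e=\boldsymbol\theta-\boldsymbol\theta_0$, the objective in (1.1), multiplied by $\sqrt{M/N}$, is the maximum of

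$$\mathcal X=\langle\mathbf u,\sigma\mathbf w-\mathbf{Ae}\rangle+\lambda_N\langle\mathbf z,\boldsymbol\theta_0+\mathbf e\rangle$$

over $\|\mathbf u\|\le1$ and $\|\mathbf z\|_\infty\le1$. For now, restrict to $\|\mathbf e\|\le2\alpha$. Up to a uniform $o_P(1)$ term, the auxiliary process of Appendix C is

$$\mathcal Y=\big\langle\mathbf u,\sigma\mathbf w-\|\mathbf e\|\boldsymbol\Psi^{1/2}\mathbf g\big\rangle-\|\boldsymbol\Psi^{1/2}\mathbf u\|\langle\mathbf h,\mathbf e\rangle+\lambda\langle\mathbf z,\boldsymbol\theta_0+\mathbf e\rangle,$$

where $\mathbf g,\mathbf h$ are independent standard Gaussian vectors. Define

$$\boldsymbol\theta^*=\eta(\boldsymbol\theta_0+\tau\mathbf h;\kappa\tau),\qquad \mathbf e^*=\boldsymbol\theta^*-\boldsymbol\theta_0,\qquad \mathbf z^*=\frac{\tau\mathbf h-\mathbf e^*}{\kappa\tau}\in\partial\|\boldsymbol\theta^*\|_1,$$

$$\mathbf u^*=R^{-1}(\mathbf I+b\boldsymbol\Psi)^{-1}(\sigma\mathbf w-\alpha\boldsymbol\Psi^{1/2}\mathbf g),\qquad V=R+\lambda\,\mathbb E|\eta(\Theta_0+\tau H;\kappa\tau)|.$$

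The law of large numbers, Stein's identity and (A.7) give, in probability,

$$\|\mathbf e^*\|\to\alpha,\qquad\langle\mathbf h,\mathbf e^*\rangle\to\tau\zeta x=b\beta R,\qquad\|\mathbf u^*\|\to1,\qquad\|\boldsymbol\Psi^{1/2}\mathbf u^*\|\to\beta. \tag{A.8}$$

**Lower bound.** For $a\in[0,2\alpha]$, set

$$u_j(a)=\omega(q_j)\frac{\sigma w_j-a\sqrt{q_j}\,g_j}{\sqrt{\sigma^2+a^2q_j}},\qquad \omega(q)=\frac{\sqrt{\sigma^2+\alpha^2q}}{R(1+bq)}.$$

Then $\|\mathbf u(a)\|\to1$, $\|\boldsymbol\Psi^{1/2}\mathbf u(a)\|\to\beta$, and

$$\langle\mathbf u(a),\sigma\mathbf w-a\boldsymbol\Psi^{1/2}\mathbf g\rangle\to f(a):=\zeta\,\mathbb E\big[\omega(Q)\sqrt{\sigma^2+a^2Q}\big].$$

These limits hold pointwise by Chebyshev's inequality. They are uniform because the Lipschitz constants in $a$ are $O_P(1)$. Inserting $\mathbf u(\|\mathbf e\|)$, normalized to unit length, shows that uniformly in $\mathbf e$,

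$$\max_{\mathbf u,\mathbf z}\mathcal Y\ge J(\mathbf e)-o_P(1),\qquad J(\mathbf e):=f(\|\mathbf e\|)-\beta\langle\mathbf h,\mathbf e\rangle+\frac\lambda N\|\boldsymbol\theta_0+\mathbf e\|_1.$$

Both $f''(a)$ and $f'(a)/a$ exceed a constant $c_0>0$ on $(0,2\alpha]$, so $J$ is $c_0$-strongly convex on the ball. Direct calculation gives $f(\alpha)=R+b\beta^2R$ and $f'(\alpha)/\alpha=\beta/\tau$. Hence $J(\mathbf e^*)\to V$. Moreover, $J$ has at $\mathbf e^*$ the subgradient $\big(f'(\|\mathbf e^*\|)/\|\mathbf e^*\|-\beta/\tau\big)\mathbf e^*$, whose norm is $o_P(1)$. Therefore

$$\max_{\mathbf u,\mathbf z}\mathcal Y\ge V+\frac{c_0}2\|\mathbf e-\mathbf e^*\|^2-o_P(1). \tag{A.9}$$

**Upper bound.** Given $(\mathbf u,\mathbf z)$, put $\beta_{\mathbf u}=\|\boldsymbol\Psi^{1/2}\mathbf u\|$ and $\mathbf d=\beta_{\mathbf u}\mathbf h-\lambda\mathbf z$. Take $\mathbf e$ of norm $\alpha$ in the direction of $\mathbf d$, or in any direction if $\mathbf d=0$. Then

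$$\mathcal Y=R\langle\mathbf u,\mathbf u^*\rangle+\big[bR\langle\mathbf u,\boldsymbol\Psi\mathbf u^*\rangle-\beta_{\mathbf u}\langle\mathbf h,\mathbf e^*\rangle\big]+\lambda\langle\mathbf z,\boldsymbol\theta^*\rangle-\big(\alpha\|\mathbf d\|-\langle\mathbf d,\mathbf e^*\rangle\big).$$

The square bracket is at most $o_P(1)$, by Cauchy–Schwarz and (A.8). Thus, uniformly in $(\mathbf u,\mathbf z)$,

$$\min_{\mathbf e}\mathcal Y\le V-\frac R2\|\mathbf u-\mathbf u^*\|^2-\lambda\langle\mathbf z^*-\mathbf z,\boldsymbol\theta^*\rangle-\big(\|\mathbf d\|\|\mathbf e^*\|-\langle\mathbf d,\mathbf e^*\rangle\big)+o_P(1). \tag{A.10}$$

The three subtracted terms are nonnegative. Suppose each is at most a fixed $\delta\in(0,1)$. The following estimates hold with probability tending to one, with constants independent of $\delta$, $\mathbf u$ and $\mathbf z$.

The first term gives $\beta_{\mathbf u}-\beta=O(\sqrt\delta)$. The third shows that $\mathbf d$ is within $O(\sqrt\delta)$ of a multiple of $\mathbf e^*$. Since $\lambda\mathbf z^*=\beta\mathbf h-(\beta/\tau)\mathbf e^*$, there is a scalar $a$ with

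$$\|\mathbf z-\mathbf z^*-a\mathbf e^*\|=O(\sqrt\delta).$$

Every product $(z_k^*-z_k)\theta_k^*$ is nonnegative, so the second term gives $N^{-1}\sum_k|z_k-z_k^*||\theta_k^*|\le\delta/\lambda$. It follows that $|a|\,N^{-1}\sum_k|e_k^*\theta_k^*|=O(\sqrt\delta)$. This last average has a positive limit, and hence

$$\|\mathbf z-\mathbf z^*\|=O(\sqrt\delta). \tag{A.11}$$

### A.4. Convergence analysis: Proof of Theorem 3.1

The min-max and max-min values of $\mathcal X$ coincide. Apply Theorem C.1 conditionally on $(\boldsymbol\theta_0,\mathbf w)$. By (A.9) and (A.10), their common value converges to $V$.

Let $\psi(t_0,t)$ be bounded, measurable, and Lipschitz in $t$ uniformly in $t_0$. Consider the set of $\mathbf e$ in the ball for which either $|\|\mathbf e\|-\alpha|\ge\epsilon$ or

$$\Big|\frac1N\sum_k\psi(\theta_{0,k},\theta_{0,k}+e_k)-\mathbb E\psi\big(\Theta_0,\eta(\Theta_0+\tau H;\kappa\tau)\big)\Big|\ge\epsilon .$$

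This set is compact and depends only on $\boldsymbol\theta_0$. With probability tending to one, it lies at least a fixed positive distance from $\mathbf e^*$. By (A.9) and Theorem C.1, with probability tending to one it contains no minimizer of $\max_{\mathbf u,\mathbf z}\mathcal X$. In particular, all restricted minimizers lie strictly inside the ball. By convexity they are exactly the unrestricted minimizers, which proves the r.m.s.e. limit.

The same argument, using (A.10) and (A.11), applies to any dual optimizer $\widehat{\mathbf z}$. It shows that $N^{-1}\sum_k\psi(\theta_{0,k},\widehat z_k)$ has the same limit as $N^{-1}\sum_k\psi(\theta_{0,k},z_k^*)$. At a saddle point $\widehat{\mathbf z}\in\partial\|\widehat{\boldsymbol\theta}\|_1$, so for every $\ell>0$,

$$\min(1,\ell|\widehat\theta_k|)\le\mathbb 1_{\{\widehat\theta_k\ne0\}}\le\big(1-\ell(1-|\widehat z_k|)\big)_+ .$$

Average over the null indices or over the nonnull indices. Let $N\to\infty$ and then $\ell\to\infty$. The two bounds agree in the limit because $\mathbb P(|s\Theta_0+H|=\kappa)=0$. This proves the limits of the f.p.r., the t.p.r. and the model size.

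Finally, the model size at $\gamma(x)$ converges to $\zeta x$, so $x\mapsto\gamma(x)$ is injective. It is continuous and tends to infinity at zero. It is therefore strictly decreasing. □

## B. Shape of the performance curves

### B.1. F.P.R. analysis: Proof of Theorem 3.2

Since $\gamma(x)$ is decreasing and the f.p.r. equals $2\Phi(-\kappa)$, we need the sign of $\kappa'=d\kappa/dx$. Put $n=\sigma^2s^2$. Differentiating (3.3), with (3.2) and (A.4), gives

$$P_1\frac{s'}s=\zeta+p\kappa',\qquad(\kappa D-p)\kappa'+(P_2+rvn)\frac{s'}s=\frac{r'}{2r}(m-bn).$$

By (3.2) and (3.3), $(m-bn)/r=\zeta-bn/x$. Eliminating $s'/s$ yields

$$\big[\kappa DP_1+p(P_2-P_1)+prvn\big]\,\kappa'=\zeta\Big(\frac{r'}2P_1-P_2\Big)-n\Big(\frac{br'}{2x}P_1+\zeta rv\Big). \tag{B.1}$$

The bracket on the left is positive by (A.5).

**Sufficiency.** If $r'\le2$, then (A.5) and $r'\geq0$ make the right side of (B.1) strictly negative. Hence $\kappa$ increases strictly with $\gamma$.

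**Necessity.** Suppose $r'(x)>2$ for some $x<\bar x$. Put $d=\zeta x$, so that $d<\min(1,\zeta r)$. Let $\kappa_0$ solve $D_0(\kappa_0)=d$. Choose $\kappa_1>\kappa_0$ with $D_0(\kappa_1)\le d/2$ and $d\kappa_1^2/2>\zeta r$. Then fix $\mu$ so large that

$$D_\mu(\kappa_1)>d,\qquad m_\mu(\kappa_1)>\kappa_1^2,\qquad r'(x)(1-\kappa_1/\mu)>2.$$

For $\kappa\in[\kappa_0,\kappa_1]$, take $s=\mu$ and the sparse binary law with $E=1$ and

$$\Delta=\frac{d-D_0(\kappa)}{D_\mu(\kappa)-D_0(\kappa)}\in[0,1).$$

Then $D=d$. The continuous function $m=(1-\Delta)m_0+\Delta m_\mu$ is below $d$ at $\kappa_0$ and above $\zeta r$ at $\kappa_1$. For every small $n>0$, we can therefore choose $\kappa\in(\kappa_0,\kappa_1)$ with $m=r(\zeta-vn)$. With $\sigma^2=n/\mu^2$, this is the solution of (3.3).

As $n\to0$, we have $m\to\zeta r>d$, while $m\le d+\Delta(1+\kappa_1^2)$. Thus $\Delta$ stays away from zero, and so does $P_2=\Delta\mu^2(1-D_\mu(\kappa))$. By (A.5), $P_2-P_1\le(\kappa_1/\mu)P_2$. The first term on the right of (B.1) therefore stays above a positive constant, and the second tends to zero. Hence $\kappa'(x)>0$ for small $n$. By continuity, the f.p.r. increases with $\gamma$ on an interval. □

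### B.2. R.M.S.E. analysis: Proof of Theorem 3.3

**Part (a).** If $Q=q$, then $r=1$, $v=1/q$ and $\beta^2=q$. Hence $\kappa=\gamma/\sqrt{\zeta q}$ and $\alpha^2=\zeta/s^2-\sigma^2/q$. Since $m$ increases with $s$ at fixed $\kappa$, the solution of (3.3) satisfies

$$s\ge s_0\iff m(\kappa,s_0)\le\zeta-\sigma^2s_0^2/q.$$

For every signal law, the soft-thresholding risk $m(\cdot,s_0)$ is quasi-convex [3, Lemma 3.8 of the arXiv version]. The sublevel sets of $\alpha$ are therefore intervals.

**Part (b), step 1: a limiting profile.** Let $T=1/r+\sigma^2v$, and let $x_\sigma$ solve $b(x_\sigma)=\sigma^{-2}$. By Lemma 3.1,

$$T'=-\frac{r'}{r^2}(1-\sigma^2b).$$

Thus $T'<0$ on $(0,x_\sigma)$ and $T'(x_\sigma)=0$. For $0<x_0<\dots<x_k<x_\sigma$ and weights $\pi_i>0$, put $T_i=T(x_i)$ and

$$\Pi(x)=2xT(x)+\sum_{i=0}^k\pi_i\min\{T_i,T(x)\}.$$

The one-sided derivatives at $x_i$ are

$$\Pi'(x_i-)=2T_i+\Big(2x_i+\sum_{j<i}\pi_j\Big)T'(x_i),\qquad\Pi'(x_i+)=\Pi'(x_i-)+\pi_iT'(x_i).$$

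Choose the parameters successively. Take $x_i$ close enough to $x_\sigma$ that the first derivative is positive. Then take $\pi_i$ large enough that the second is negative. Every $x_i$ is now a strict local maximum of $\Pi$.

**Step 2: the signal law.** Put $\Lambda=2\log(1/\zeta)$. For small $\zeta$, let

$$\Theta_0=\begin{cases}\sqrt{2/\zeta}&\text{with probability }\zeta/2,\\ \sqrt{T_i\Lambda/\zeta}&\text{with probability }\pi_i\zeta/\Lambda^2,\quad 0\le i\le k,\\ 0&\text{otherwise.}\end{cases}$$

Then $\Delta<\zeta$. Fix $x\in(0,x_\sigma)$, write $\tau^2=t/\zeta$, and choose $\kappa$ so that $D=\zeta x$. The following estimates hold as $\zeta\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.

Since $D_0(\kappa)\le\zeta x$, we have $\kappa\to\infty$. The first atom has bounded normalized amplitude, $\mu^2=2/t$, and the other nonzero atoms have total mass $o(\zeta)$. The nonzero atoms therefore contribute $o(\zeta)$ to $D$. Together with (A.2), this gives

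$$D_0(\kappa)\sim\zeta x,\qquad\kappa^2\sim\Lambda,\qquad m_0\sim2\zeta x/\Lambda.$$

For the first atom, $D_\mu(\kappa)=o(1/\Lambda)$, so (A.1) gives $m_\mu=m_0+2/t+o(1/\Lambda)$. For the atom indexed by $i$, (A.3) gives $m_\mu=\Lambda[\min(T_i/t,1)+o(1)]$. Summing over the atoms,

$$\tau^2m=1+\frac1\Lambda\Big[2xt+\sum_i\pi_i\min(T_i,t)+o(1)\Big]. \tag{B.2}$$

The second equation of (3.3) reads $t=\tau^2m/r+\sigma^2v$. By (B.2), its right side converges to $T(x)$ uniformly for $t\in[T(x)/2,2T(x)]$. The intermediate value theorem and uniqueness show that its solution tends to $T(x)$. Substituting in (B.2),

$$\Lambda\big(\alpha^2(x)-1\big)\to\Pi(x).$$

**Step 3: the valleys.** Each interval $(x_{i-1},x_i)$ contains a point where $\Pi$ is strictly below both endpoint values. For small $\zeta$, these finitely many inequalities also hold for $\alpha$. Since $\gamma(x)$ is monotone, the r.m.s.e. has $k$ valleys. □

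### B.3. Correlation models: Proofs of Propositions 4.1 and 4.2

**Condition number.** Put $W_\pm=bq_\pm/(1+bq_\pm)$, and define $\bar q\in[q_-,q_+]$ by $\bar W=b\bar q/(1+b\bar q)$. The Bhatia–Davis inequality [17] states that $\operatorname{Var}_*(W)\le(W_+-\bar W)(\bar W-W_-)$. With $K=q_+/q_-$, (3.2) gives

$$\frac{r'}2\le\frac{(q_+-\bar q)(\bar q-q_-)}{\bar q^{\,2}}\cdot\frac{1+b\bar q}{(1+bq_+)(1+bq_-)}\le\frac{(K-1)^2}{4K}.$$

The last step maximizes the first factor over $\bar q$ and bounds the second by one. The result is at most one exactly when $K\le3+2\sqrt2$.

Conversely, give the eigenvalues $1$ and $K$ probabilities proportional to $1$ and $K^{-2}$. Then (4.2) gives $r'(0+)/2=(K-1)^2/(4K)$, which exceeds one for $K>3+2\sqrt2$.

**Exponential model.** Put $c=(1+\rho^2)/(1-\rho^2)$. By Szegő's theorem [14], $Q$ has the law of the symbol $(1-\rho^2)/(1-2\rho\cos U+\rho^2)$, with $U$ uniform on $[0,2\pi]$, and the eigenvalues lie in its range. Equivalently, $1/Q=c-\sqrt{c^2-1}\cos U$. Hence

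$$\mathbb E\frac1{b+1/Q}=\frac1\Gamma,\qquad\mathbb E\frac1{(b+1/Q)^2}=\frac{b+c}{\Gamma^3},\qquad\Gamma:=\sqrt{b^2+2cb+1}.$$

It follows that

$$x=\frac b\Gamma,\qquad r=\frac\Gamma{b+c},\qquad r'=\frac{(c^2-1)(b^2+2cb+1)}{(b+c)^2(1+cb)}. \tag{B.3}$$

Since $b^2+2cb+1\le(1+cb)(2+b/c)$,

$$r'\le(1-c^{-2})\frac{2+b/c}{(1+b/c)^2}\le2(1-c^{-2})<2.$$

At $b=1$, (B.3) gives $r'=2(c-1)/(c+1)=2\rho^2$. □

### B.4. Overshoot: Proof of Proposition 5.1

**The smaller penalty.** Let $\kappa_*>0$ attain $\zeta_{\rm DT}$. Stationarity and (A.2) give $\zeta_{\rm DT}=\Delta+(1-\Delta)D_0(\kappa_*)<1$. Set $x_1=\zeta_{\rm DT}/\zeta<\bar x$. Along the curve $D=\zeta x_1$, we have $\kappa\to\kappa_*$ and $m\to\zeta x_1$ as $s\to\infty$. By (A.6), $m\le\zeta x_1$ on the whole curve. Equations (3.2) and (3.3) now give $\sigma^2s^2\ge\zeta x_1/b$. Thus $\alpha^2(x_1)\le\sigma^2b(x_1)$, which tends to zero with $\sigma$ for each fixed $\rho$.

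**The larger penalty.** Write $\mu=sE$. By (A.1) and $\Delta D_\mu\le\zeta x$,

$$m\ge m_0+\mu^2(\Delta-\zeta x). \tag{B.4}$$

Let $x\to0$. The following estimates are uniform in $\sigma$ and in all $\rho$ with $c\ge1/x$. Since $r(0+)=1/c$ and $r'<2$, we have $r(x)\le3x$, so $m\le3\zeta x$. Also $\kappa\to\infty$, so (A.1) eventually gives $m\ge\Delta\min(\mu^2,1)/2$. Hence $\mu^2=O(x)$.

The bounds $2\Phi(-\kappa)\le\zeta x\le2\Phi(\mu-\kappa)$ then give $\kappa^2\sim2\log(1/x)$. Thus $\kappa\mu\to0$ and $D_0(\kappa)\sim\zeta x$. By (A.2), $m_0\sim\zeta x/\log(1/x)$, which dominates $\zeta x\mu^2=O(x^2)$. By (B.4), $\alpha^2=E^2m/\mu^2>\Delta E^2$ for all sufficiently small $x$.

Fix such an $x_2<\min(x_1,\epsilon\Delta/\zeta)$, and take any $\rho$ with $c\ge1/x_2$. For $x\le x_2$, (B.4) also gives $\alpha^2\ge(1-\epsilon)\Delta E^2$. For small $\sigma$, the penalties $\gamma_i=\gamma(x_i)$ have the stated properties. □

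### B.5. GSSK analysis: Proof of Proposition 6.1

Fix a small $\delta>0$ and put

$$\Lambda=2\log(1/\Delta),\qquad L=\lceil(1+\delta)\zeta\Lambda/\Delta\rceil,\qquad x=t\Delta/\zeta,\qquad t\in\{1,1-\delta\}.$$

Let $\gamma_1<\gamma_2$ correspond to $t=1$ and $t=1-\delta$. All limits below are as $\Delta\to0$.

The variable $Q$ equals $1+(L-1)\rho$ with probability $1/L$, and $1-\rho$ otherwise. Since $Lx\to\infty$, the value of $W$ at the small eigenvalue is asymptotic to $x$. Hence $b\sim x/(1-\rho)$, and the value of $W$ at the large eigenvalue tends to one. Since $Lx^2\to0$, we get $\mathbb EW^2\sim1/L$. Therefore

$$\zeta r\sim(1+\delta)t^2\Lambda\Delta,\qquad v\le b/x=O(1).$$

Write $\mu=sE$. The first equation of (3.3) is

$$(1-\Delta)D_0+\Delta D_\mu=t\Delta. \tag{B.5}$$

For $\Delta\le1/2$, it implies $D_0\le1-D_\mu\le\Phi(\kappa-\mu)$, so $\mu\le2\kappa$. Together with $m\le\zeta r$ and (A.3), this gives $\mu^2=O(\Lambda)$. Thus $\sigma^2s^2=\Delta\mu^2/\mathrm{SNR}\to0$, and (3.3) gives $m\sim\zeta r$. Since $m_0\le D_0\le\Delta$, (A.3) yields

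$$\min(\mu,\kappa)^2\sim(1+\delta)t^2\Lambda. \tag{B.6}$$

**The case $t=1$.** By (B.6), $D_0\le e^{-\kappa^2/2}=o(\Delta)$. Then (B.5) gives $D_\mu\to1$. These are the claims at $\gamma_1$. It also follows that $\mu>\kappa$ and $\kappa^2\sim(1+\delta)\Lambda$. By (B.5) again,

$$e^{-(\mu-\kappa)^2/2}\ge1-D_\mu=\Delta^{\delta+o(1)},$$

so $\mu-\kappa\le\sqrt{(\delta+o(1))\Lambda}$.

**The case $t=1-\delta$.** Now $(1+\delta)t^2<1$, whereas $D_0\le\Delta$ forces $\kappa^2\ge(1-o(1))\Lambda$. By (B.6), $\mu^2\sim(1+\delta)t^2\Lambda$ and $\kappa-\mu\to\infty$. Thus $D_\mu\to0$, and (B.5) gives $D_0\sim(1-\delta)\Delta$ and $\kappa^2\sim\Lambda$. For $\delta<\epsilon$, these are the claims at $\gamma_2$.

**The ratio of the penalties.** Between the two cases, each of $x$, $b$, $\kappa$, $\tau=E/\mu$ and $\alpha=\tau\sqrt m$ changes by a factor $1+O(\sqrt\delta)+o(1)$. By (3.4), so do $R$ and $\gamma$. Choosing $\delta$ small and then $\Delta$ small gives $\gamma_2<(1+\epsilon)\gamma_1$. □

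## C. The Gaussian comparison inequality

We use Gordon's inequality [18] in the form of [19], with additional optimization variables allowed as in [13]. This form requires no convexity.

**Theorem C.1.** *Let $\mathcal I,\mathcal J$ be nonempty compact subsets of Euclidean spaces. Let $i\mapsto\mathbf a_i$ and $j\mapsto\mathbf c_j$ be linear maps, and let $\psi$ be continuous on $\mathcal I\times\mathcal J$. Let $\mathbf G,\mathbf g,\mathbf h$ be independent, of matching sizes, with IID standard Gaussian entries. Then, for every real $t$,*

$$\mathbb P\Big(\min_{i\in\mathcal I}\max_{j\in\mathcal J}\big[\mathbf c_j^\top\mathbf G\mathbf a_i+\psi(i,j)\big]<t\Big)\le2\,\mathbb P\Big(\min_{i\in\mathcal I}\max_{j\in\mathcal J}\big[\|\mathbf a_i\|_2\,\mathbf g^\top\mathbf c_j+\|\mathbf c_j\|_2\,\mathbf h^\top\mathbf a_i+\psi(i,j)\big]\le t\Big).$$

Applied to the negative of the process, with the two index sets exchanged, the theorem gives the corresponding upper-tail bound for the max-min value.
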